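# When Can Inverse Reinforcement Learning Predict the Equilibrium of a New Mean-Field Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population with an unknown reward, linear in $k$ known features, plays $T$ finite average-reward mean-field games chosen by an adversary. Before each game, a learner must name an equilibrium. Afterwards it watches a single agent for one regeneration cycle. The transitions are known, do not depend on the mean-field term, and regenerate every $\tau$ steps on average. Regret is cumulative exploitability under the true reward.

For Lasry–Lions monotone rewards with Lipschitz constant $L$, regret $\tilde O(\tau k+L\sqrt{kT})$ is attainable, whatever the numbers of states and actions. This is optimal up to logarithms for $\tau=2$, $L\le1$ and $T\ge k\ge2$. For cocoercive rewards with a known constant at most one, a Newton method attains $\tilde O(\tau k\sqrt T)$ by solving one forward game per round. For general monotone rewards, no polynomial-time learner has polynomially sublinear regret, provided local pseudorandom generators with polynomial stretch exist. If we drop monotonicity, or let the transitions depend on the mean-field term, every learner can be forced to have linear regret.

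## 1. Mean-Field Game

We consider games $(\mathcal X,\mathcal A,p,r)$ with finitely many states and actions. An agent in state $x$ who plays $a$ against the population distribution $\mu$ earns $r(x,a,\mu)$ and moves according to $p(\cdot\mid x,a,\mu)$. For a stationary policy $\pi$, let $J_\mu(\pi)$ be its long-run average reward when $\mu$ is held fixed.

**Definition.** If $\mu$ is invariant under $\pi$, the *exploitability* of $(\pi,\mu)$ is
$$\mathrm{Ex}(\pi,\mu):=\sup_{\pi'}J_\mu(\pi')-J_\mu(\pi).$$
The pair is a *mean-field equilibrium* (MFE) if its exploitability is zero.

## 2. Inverse RL vs Prediction

Alkır and Saldı [1] start from the mean-field term $\mu_E$ and the feature expectations of an expert equilibrium, both known exactly. Their maximum entropy program returns an MFE of the same game.

The main reason to infer a reward is to predict what the population will do after its environment changes. Even exact data from one environment need not determine this (see Section 12). We therefore let the environment change repeatedly and count the total prediction error. We also drop the knowledge of $\mu_E$.

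**Assumption 1 (Linear rewards).** The true reward is $r=r_{\theta_E}$, where
$$r_\theta(x,a,\mu)=\langle\theta,f(x,a,\mu)\rangle .$$
The unknown $\theta_E$ lies in a known compact convex set $\Theta\subset\mathbb R^k$, contained in the centered Euclidean ball of radius $B\ge1$. The features are continuous in $\mu$, with $\|f\|\le1$, and $|r_\theta|\le1$ for all $\theta\in\Theta$.

**Assumption 2 (Regeneration).** The transitions do not depend on $\mu$, and
$$p(\cdot\mid x,a)=\tfrac1\tau\lambda(\cdot)+\gamma\,q(\cdot\mid x,a),\qquad\gamma:=1-\tfrac1\tau,$$
for a known $\tau\ge1$, distribution $\lambda$ and stochastic kernel $q$.

A *life* under $\pi$ is a path $(x_j,a_j)_{0\le j<\sigma}$ with $x_0\sim\lambda$ and $a_j\sim\pi(\cdot\mid x_j)$. After each step it ends with probability $1/\tau$, and otherwise it moves according to $q$.

A life can be cut out of an ordinary trajectory by splitting [2]. Mark each transition $(x,a)\to y$ with probability $\lambda(y)/(\tau p(y\mid x,a))$, and keep the piece between the first two marks.

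**Definition (Prediction problem).** Fix $\theta_E$ and $T\ge3$. In each round $t=1,\dots,T$:

1. An environment $(\mathcal X,\mathcal A,p,f)$ is revealed. It may depend arbitrarily on the past.
2. The learner announces a policy $\pi_t$, with invariant distribution $\mu_t$.
3. The population plays an arbitrary MFE $(\pi_E,\mu_E)$ of this environment, and the learner sees one life under $\pi_E$.

The *regret* is $R_T:=\sum_t\mathrm{Ex}(\pi_t,\mu_t)$, computed with the true reward in each round's environment.

Only $\theta_E$, $\Theta$ and $\tau$ are shared between rounds, and we usually suppress the round index. Put
$$m:=\lceil\tau\log T\rceil,\qquad\Gamma:=k\log(1+16B^2mT).$$
The notation $\tilde O$ hides powers of $\log(B\tau T)$.

> [1] Ş. K. Alkır and N. Saldı, IEEE CDC, 2025. Extended with B. Anahtarcı and C. D. Karıksız as "Maximum entropy inverse reinforcement learning for mean-field games with average reward," arXiv:2606.16759, which also uses a minorization condition.
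>
> [2] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., 2009, Ch. 5.

## 3. Occupation Measures and Monotonicity

Under Assumption 2, each policy has a unique stationary state-action law $\nu_\pi$. These laws form the polytope
$$\mathcal N:=\Big\{\nu\in\mathcal P(\mathcal X\times\mathcal A):\ \nu^{\mathcal X}=\sum_{x,a}p(\cdot\mid x,a)\,\nu(x,a)\Big\}.$$
Write $r[\nu]:=r(\cdot,\cdot,\nu^{\mathcal X})$, and define $f[\nu]$ likewise. With $\langle\rho,\nu\rangle:=\sum_{x,a}\rho(x,a)\nu(x,a)$, exploitability becomes
$$\mathrm{Ex}(\nu)=\max_{\nu'\in\mathcal N}\langle r[\nu],\nu'-\nu\rangle .$$

We use the Hellinger distance $d(\nu,\nu')^2:=\sum(\sqrt\nu-\sqrt{\nu'})^2$, which satisfies $d^2\le\|\nu-\nu'\|_1\le2d$. For a function $e$ on $\mathcal X\times\mathcal A$, set
$$\bar e(x):=\max_a|e(x,a)|,\qquad\|e\|_p^2:=\max_{x,a}\sum_yp(y\mid x,a)\,\bar e(y)^2\le\|e\|_\infty^2 .$$

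**Definition.** Write $e=r[\nu]-r[\nu']$. The reward is

- *$L$-monotone* if $\langle e,\nu'-\nu\rangle\ge0$ and $\|e\|_p\le2L\,d(\nu,\nu')$ for all $\nu,\nu'\in\mathcal N$;
- *$L$-cocoercive* if $\|e\|_p^2\le L\langle e,\nu'-\nu\rangle$ for all $\nu,\nu'\in\mathcal N$.

The first class contains every Lasry–Lions monotone reward [3] that is $L$-Lipschitz from $\ell_1$ to the supremum norm. The second class lies inside the first (Lemma 2). It includes the following congestion models, with $r_0$ arbitrary.

- **Aggregate congestion.** Let $r=r_0(x,a)-\phi(x)^\top K\sum_y\phi(y)\mu(y)$ with $\|\phi\|\le1$. If $K$ is symmetric and positive semidefinite, take $L=\|K\|$. If $K+K^\top\succeq2cI$ with $c>0$, take $L=\|K\|^2/c$. The latter game need not have a potential.
- **Local congestion.** Let $r=r_0(x,a)-g(x,\mu(x)/\eta(x))$, where $g$ is nondecreasing and $L_0$-Lipschitz in its second argument. If $p(\cdot\mid x,a)\le C_0\eta$ for all $(x,a)$, take $L=C_0L_0$.

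Neither class requires a unique equilibrium or any regularization.

> [3] J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.* 2, 2007. For the occupation-measure form, see A. Hu and J. Zhang, arXiv:2405.00282.

## 4. Results and Earlier Work

Assumptions 1 and 2 are in force, except where the last row says otherwise.

| True reward | Regret | Theorem |
|---|---|---|
| $L$-monotone | $\tilde O(\tau k+L\sqrt{kT})$, by an inefficient learner | 1 |
| $L$-cocoercive, known $L\le1$ | $\tilde O(\tau k\sqrt T)$, with one forward solve per round | 2 |
| $L$-cocoercive, $L\le1$, $\tau=2$ | $\Omega(k+L\sqrt{kT})$ in the worst case, for $T\ge k\ge2$ | 3 |
| $1$-monotone | no bound $\mathrm{poly}\cdot T^{1-c}$ in polynomial time, under cryptographic Assumption 3 | 4 |
| Non-monotone, or $p$ depending on $\mu$ | $\Omega(T)$ in the worst case | 5 |

The methods of [1, 4] take $\mu_E$ as given. Liao, Fang, Yang and Tarokh [5] give finite-sample bounds for estimating the reward from one entropy-regularized equilibrium. They allow unknown, population-dependent transitions, but they estimate $\mu_E$, and their bounds involve $|\mathcal X||\mathcal A|$ and a smallest positive singular value. Our bounds involve neither quantity. To our knowledge, they are the first regret guarantees for inverse RL across changing mean-field games.

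For a single decision maker, repeated inverse RL was introduced in [6]. Online inverse linear optimization from exactly observed decisions is treated in [7]. Rates and transfer for regularized experts are studied in [8], and inverse variational inequalities in [9]. We credit borrowed techniques where they are used.

> [4] B. Anahtarcı, C. D. Karıksız and N. Saldı, arXiv:2401.06566 and arXiv:2507.14529.
>
> [5] J. Liao, E. X. Fang, Z. Yang and V. Tarokh, "Uncovering incentives in large populations," arXiv:2612.20665.
>
> [6] K. Amin, N. Jiang and S. Singh, "Repeated inverse reinforcement learning," NeurIPS, 2017.
>
> [7] S. Sakaue, T. Tsuchiya, H. Bao and T. Oki, "Online inverse linear optimization," 2025; Y. Cai et al., arXiv:2609.13440; A. Gupta et al., arXiv:2610.08735.
>
> [8] A. Schlaginhaufen and M. Kamgarpour, arXiv:2605.14599; V. Villin et al., arXiv:2611.03296.
>
> [9] D. Bertsimas, V. Gupta and I. Ch. Paschalidis, "Data-driven estimation in equilibrium using inverse optimization," *Math. Program.* 153, 2015.

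## 5. Rewrite the Average Reward

For a scalar or vector function $\rho$ on $\mathcal X\times\mathcal A$, define
$$Q^\pi_\rho(x,a):=\frac1\tau\,\mathbb E^\pi\Big[\sum_{j<\sigma}\rho(x_j,a_j)\,\Big|\,x_0=x,\ a_0=a\Big],\qquad V^\pi_\rho(x):=\sum_a\pi(a\mid x)Q^\pi_\rho(x,a).$$
These functions are linear in $\rho$, are bounded by $\sup|\rho|$, and satisfy $Q^\pi_\rho=\rho/\tau+\gamma qV^\pi_\rho$. For scalar $\rho$, let $Q^*_\rho$ and $V^*_\rho$ be the optimal values of this discounted problem.

**Lemma 1 (Values).**

(a) We have $\langle\rho,\nu_\pi\rangle=\lambda V^\pi_\rho$. The last pair of a life under $\pi$ has law $\nu_\pi$.

(b) If $|\rho|\le1$, then $\Delta_\rho:=\tau(V^*_\rho-Q^*_\rho)$ takes values in $[0,2\tau]$, and
$$\langle\Delta_\rho,\nu_\pi\rangle=\max_{\nu'\in\mathcal N}\langle\rho,\nu'-\nu_\pi\rangle .$$
When this number is zero, $Q^\pi_\rho(x,a)=V^*_\rho(x)$ on the support of $\nu_\pi$.

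(c) For $\nu\in\mathcal N$ we have $\langle\bar e^2,\nu\rangle\le\|e\|_p^2$. Both $|Q^\pi_e(x,a)|$ and $|V^\pi_e(x)|$ are at most $\bar e(x)/\tau+\|e\|_p$.

**Proof.** (a) Let $q_\pi$ be the state kernel induced by $q$ and $\pi$. Iterating the invariance equation $\mu=\lambda/\tau+\gamma\mu q_\pi$ gives
$$\nu_\pi(x,a)=\frac1\tau\sum_{j\ge0}\mathbb P^\pi(j<\sigma,\ x_j=x,\ a_j=a).$$
This is the first claim. The second follows because each step is the last one with probability $1/\tau$.

(b) Iterating $V^*_\rho-Q^\pi_\rho=\Delta_\rho/\tau+\gamma q(V^*_\rho-V^\pi_\rho)$ gives
$$V^*_\rho-Q^\pi_\rho=Q^\pi_{\Delta_\rho}.\tag{1}$$
Average over $x_0\sim\lambda$ and $a_0\sim\pi$, and apply (a). If the result is zero, then $\Delta_\rho$ vanishes on the support of $\nu_\pi$. A life started in this support stays there, so (1) vanishes there too.

(c) The first bound holds because $\nu^{\mathcal X}$ is a mixture of rows of $p$. Since $\gamma q\le p$, step $j\ge1$ contributes at most $\gamma^{j-1}\|e\|_p/\tau$ to $|Q^\pi_e|$. Summing over $j$ proves the rest. ∎

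## 6. Why Can the Expert's Mean-Field Term Be Dropped?

We compare feature expectations as in [1], but we evaluate the features at the *learner's* mean-field term. With $\nu_E:=\nu_{\pi_E}$, define
$$D(\nu):=\langle r[\nu],\nu_E-\nu\rangle=\Big\langle\theta_E,\sum_{x,a}f(x,a,\nu^{\mathcal X})\,(\nu_E-\nu)(x,a)\Big\rangle .$$
The vector on the right is affine in $\nu_E$, so a single agent gives an unbiased estimate of it. The sign of $D$ comes from Minty's classical argument [10].

**Lemma 2 (Feature Matching).** If $r$ is $L$-monotone, then $D\ge0$ on $\mathcal N$. If $r$ is $L$-cocoercive, then it is $L$-monotone, and
$$\|r[\nu]-r[\nu_E]\|_p^2\le L\,D(\nu),\qquad\mathrm{Ex}(\nu)\le D(\nu)+2\sqrt{L\,D(\nu)}.$$

**Proof.** By the Cauchy–Schwarz inequality and Lemma 1(c),
$$|\langle e,\nu'-\nu\rangle|\le2\|e\|_p\,d(\nu,\nu').$$
Hence $L$-cocoercivity implies $L$-monotonicity.

Now let $e=r[\nu]-r[\nu_E]$ and write
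$$D(\nu)=\langle r[\nu_E],\nu_E-\nu\rangle+\langle e,\nu_E-\nu\rangle .$$
The first term is nonnegative because $\nu_E$ is an equilibrium, and the second by monotonicity. In the cocoercive case this gives $\|e\|_p^2\le LD(\nu)$. Finally, Lemma 1(c) and the optimality of $\nu_E$ give
$$\mathrm{Ex}(\nu)\le\langle r[\nu_E],\nu_E-\nu\rangle+2\|e\|_p.\qquad∎$$

Thus, in a cocoercive game, $k$ matching equations certify an equilibrium without the constraint $\nu^{\mathcal X}=\mu_E$.

> [10] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.* 29, 1962.

## 7. Learning Monotone Games

In a merely monotone game, $D(\nu)=0$ does not certify an equilibrium. We use instead that the inequalities $D(\nu')\ge0$ confine $\nu_E$ to a convex set.

The next lemma is a variant of the robust online estimator of Appel and Kosoy [11]. We include a proof because our predictions must lie in $\mathcal N$.

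**Lemma 3 (Aggregation).** Let $I$ be finite. Suppose that each round comes with known nonempty closed convex sets $C_i\subset\mathcal N$, $i\in I$, and that one unknown index $i^*$ satisfies $\nu_E\in C_{i^*}$ in every round. From one draw of $\nu_E$ per round, a learner can predict $\nu_t\in\mathcal N$ with
$$\mathbb E\sum_t\ \min_{\nu^\circ\in C_{i^*}}d(\nu_t,\nu^\circ)^2\le72\log|I|+1 .$$

**Proof.** Put $\epsilon=1/(T|\mathcal X||\mathcal A|)$ and
$$\chi(\nu,\nu'):=\sum_{x,a}\frac{(\nu'-\nu)^2}{\nu+\nu'+\epsilon}.$$
Removing $\epsilon$ raises each summand by at most $\epsilon$, so $d^2\le\chi+1/T$.

Start with weights $\omega_i=1$. In each round, minimize $\sum_i\omega_i\chi(\nu,\nu^i)$ over $\nu\in\mathcal N$ and $\nu^i\in C_i$, and predict $\nu$. Define
$$g_i:=\frac{\nu^i-\nu}{\nu+\nu^i+\epsilon}\in[-1,1],\qquad b_i:=2g_i+g_i^2 .$$
After seeing $(x,a)\sim\nu_E$, set $X_i:=b_i(x,a)-\langle b_i,\nu\rangle\in[-4,4]$, and multiply $\omega_i$ by $1+X_i/36$.

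The gradients of $\chi(\nu,\nu^i)$ in its two arguments are $-b_i$ and $2g_i-g_i^2$. Optimality in $\nu$ gives, conditionally on everything before the draw,
$$\sum_i\omega_i\,\mathbb EX_i=\sum_i\omega_i\langle b_i,\nu_E-\nu\rangle\le0 .$$
Hence the total weight is a supermartingale.

Now take $i=i^*$ and drop the index on $g$ and $X$. Optimality in $\nu^i$ gives $\langle2g-g^2,\nu_E-\nu^i\rangle\ge0$. Also,
$$\chi:=\chi(\nu,\nu^i)=\langle g,\nu^i-\nu\rangle\ge\langle g^2,\nu+\nu^i\rangle .$$
Therefore
$$\mathbb EX\ge2\langle g^2,\nu_E\rangle+2\chi-\langle g^2,\nu+\nu^i\rangle\ge2\langle g^2,\nu_E\rangle+\chi .$$
Since $|b_i|\le3|g|$, we get $\mathbb EX^2\le18\langle g^2,\nu_E+\nu\rangle\le18\,\mathbb EX$. The inequality $\log(1+s)\ge s-s^2$ for $|s|\le1/2$ then yields
$$\mathbb E\log(1+X/36)\ge\chi/72 .$$
Sum over the rounds. By Jensen's inequality, the final weight satisfies $\mathbb E\log\omega_{i^*}\le\log|I|$, and the claim follows. ∎

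**Theorem 1.** Suppose Assumptions 1 and 2 hold and the true reward is $L$-monotone in every round. There is a learner, which does not need to know $L$, with
$$\mathbb ER_T\le C\big(\tau\Gamma+L\sqrt{T\Gamma}\big),$$
where $C$ is an absolute constant.

**Proof.** Let $\delta=T^{-3}$. Take a $(\delta/2)$-net $I$ of $\Theta$ with $\log|I|\le k\log(1+4B/\delta)\le3\Gamma$. For $\theta\in I$, define the closed convex set
$$C_\theta:=\{\nu\in\mathcal N:\ \langle r_\theta[\nu'],\nu'-\nu\rangle\le\delta\ \text{ for all }\nu'\in\mathcal N\},$$
and replace it by $\mathcal N$ if it is empty.

Let $\theta^*\in I$ be nearest to $\theta_E$. Passing between these two parameters changes the displayed pairing by at most $\delta$. So Lemma 2 gives $\nu_E\in C_{\theta^*}$ in every round. Run the learner of Lemma 3 on the last pair of each life.

*Points of $C_{\theta^*}$ are nearly equilibria.* Let $\nu^\circ\in C_{\theta^*}$ and $\nu''\in\mathcal N$. Put $\nu'=(1-s)\nu^\circ+s\nu''$ with $s=T^{-2}$. Then
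$$\langle r[\nu'],\nu''-\nu^\circ\rangle\le2\delta/s,\qquad d(\nu',\nu^\circ)^2\le2s .$$
Lemma 1(c) now gives
$$\mathrm{Ex}(\nu^\circ)\le2\delta/s+4L\sqrt{2s}\le(2+6L)/T.\tag{2}$$

*Nearby points are nearly equilibria.* Pointwise, $\nu\le2\nu^\circ+2(\sqrt\nu-\sqrt{\nu^\circ})^2$. With $d=d(\nu,\nu^\circ)$, Lemma 1 gives
$$\mathrm{Ex}(\nu)\le\langle\Delta_{r[\nu^\circ]},\nu\rangle+4Ld\le2\,\mathrm{Ex}(\nu^\circ)+4\tau d^2+4Ld .$$

Apply this to $\nu_t$ and its nearest point in $C_{\theta^*}$, at distance $d_t$. Lemma 3 gives $\mathbb E\sum_td_t^2\le217\Gamma$, and hence $\mathbb E\sum_td_t\le\sqrt{217\,T\Gamma}$. Summing over $t$ completes the proof. ∎

> [11] A. Appel and V. Kosoy, "Regret bounds for robust online decision making," arXiv:2504.06820, Theorem 2.

## 8. Newton Algorithm

The learner above keeps exponentially many weights. For cocoercive games, we replace it by an online Newton step [12], a tool brought to inverse optimization by Sakaue et al. [7]. The difficulty is that the noise in one life need not be small when $D$ is small. We deal with it in two ways.

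First, we replace the features by their advantages under the learner's policy, as in the performance difference identity [13]. Noise then remains at states that the expert visits and the learner avoids, and $D$ does not control this noise.

Second, we raise the weight of the *rest* of the life whenever an uncertain step occurs. The expert is optimal from every state it visits, so the extra weight produces a drift that pays for the remaining noise. The interaction biases this drift, so the increments must shrink as the uncertainty shrinks.

Set
$$\alpha:=m(4+2^{17}L\Gamma),\qquad\beta:=260\,\alpha^2m\Gamma,\qquad\|v\|_M^2:=v^\top Mv .$$

**Algorithm 1 (Newton Step with Increasing Weights).** Choose $\theta_1\in\Theta$ and set $M_0=I/(4B^2)$. In round $t$:

1. *Forward step.* Find and announce a policy $\pi$ such that, for $\nu=\nu_\pi$ and $\rho=r_{\theta_t}[\nu]$,
$$V^\pi_\rho(x)\ge V^*_\rho(x)-1/T\quad\text{for all }x.\tag{3}$$
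2. Observe the expert's life. For $0\le j<m$, put
$$\Psi_j:=Q^\pi_{f[\nu]}(x_j,a_j)-V^\pi_{f[\nu]}(x_j)$$
if $j<\sigma$, and $\Psi_j:=0$ otherwise.
3. Compute the increments and weights
$$s_j:=\frac4\alpha\min\Big\{1,\sqrt\beta\,\|\Psi_j\|_{M_{t-1}^{-1}}\Big\},\qquad w_j:=1+\sum_{i\le j}s_i+\sum_{i<j}s_i .$$
4. Put $M_t:=M_{t-1}+\sum_{j<m}\Psi_j\Psi_j^\top$ and $G:=\sum_{j<m}w_j\Psi_j$.
5. Let $\theta_{t+1}$ be the projection of $\theta_t+\alpha M_t^{-1}G$ onto $\Theta$ in the norm $\|\cdot\|_{M_t}$.

The forward step always has a solution. An MFE for $r_{\theta_t}$ exists by Kakutani's theorem, and its policy can be made greedy outside the support of its mean-field term.

**Remark (Running time).** Apart from the forward step, a round needs $k$ policy evaluations, $O(mk^2+k^3)$ arithmetic operations and one projection.

Suppose also that every $r_\theta$, $\theta\in\Theta$, is efficiently computable, monotone, and $L_1$-Lipschitz from $\ell_1$ to the supremum norm. Then the forward step takes time polynomial in $|\mathcal X||\mathcal A|$, $L_1$, $\tau$ and $T$.

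To see this, recall that mirror-prox [14] finds, in polynomial time in these quantities and $1/\delta$, a point $\nu^\circ$ with $\max_{\nu'}\langle r_\theta[\nu'],\nu'-\nu^\circ\rangle\le\delta$. By the argument for (2), its exploitability under $r_\theta$ can be made at most any inverse polynomial $\varepsilon^2$.

In a policy for $\nu^\circ$, replace every action with $\Delta_{r_\theta[\nu^\circ]}>\varepsilon$ by a greedy one. By (1), the new policy is $\varepsilon$-optimal for $r_\theta[\nu^\circ]$ at every state. The replaced pairs have $\nu^\circ$-mass at most $\varepsilon$, so coupling the two lives shows that the occupation measure moves by at most $2\tau\varepsilon$ in $\ell_1$. Thus (3) holds once $(1+4L_1\tau)\varepsilon\le1/T$.

> [12] E. Hazan, A. Agarwal and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.* 69, 2007.
>
> [13] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," ICML, 2002.
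>
> [14] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM J. Optim.* 15, 2004.

## 9. Why Is the Newton Algorithm Valid?

Fix a round and let $u:=\theta_E-\theta_t$. Define
$$y_j:=\langle u,\Psi_j\rangle,\qquad Y:=\sum_{j<m}y_j^2,\qquad Z:=\sum_{j<m}w_jy_j,\qquad S:=\sum_{j<m}s_j .$$
We have $\|\Psi_j\|\le2$ and $|y_j|\le4$. Since $\alpha\ge4m$, we also have $S\le1$ and $1\le w_j\le3$.

Let $D_t:=D(\nu_{\pi_t})$, and let $\mathbb E_t$ denote expectation over the life in round $t$, given everything before it.

**Lemma 4 (Drift).** If $r$ is $L$-cocoercive and $\|u\|_{M_{t-1}}^2\le\beta$, then
$$\mathbb E_tZ\ \ge\ \frac{D_t}2+\frac{\mathbb E_tY}\alpha-128L\,\mathbb E_tS^2-\frac{17}T .$$

**Proof.** Let $e=r[\nu]-r[\nu_E]$ and
$$\rho:=\langle u,f[\nu]\rangle=r[\nu_E]-r_{\theta_t}[\nu]+e.\tag{4}$$
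Define $U_j:=Q^{\pi_E}_\rho(x_j,a_j)-V^\pi_\rho(x_j)$ for $j<\sigma$, and $U_j:=0$ otherwise. Then $|U_j|\le4$.

Let $\mathcal F_j$ be generated by the life up to and including step $j$. The Bellman equations for $\pi_E$ and $\pi$ give
$$y_j=U_j-\mathbb E_t[U_{j+1}\mid\mathcal F_j].\tag{5}$$
By Lemma 1(a) and (3),
$$\mathbb E_tU_0=\langle\rho,\nu_E-\nu\rangle\ge D_t-1/T.\tag{6}$$

*Step 1: $U_j$ is almost nonnegative.* Split $U_j$ according to the three terms in (4). The first contribution is nonnegative by Lemma 1(b), because $(x_j,a_j)$ lies in the support of $\nu_E$. The second is at least $-1/T$ by (3). The third is bounded by Lemma 1(c). Hence
$$U_j\ge-\varepsilon_j,\qquad\varepsilon_j:=\mathbf 1_{\{j<\sigma\}}\Big(\frac1T+2\|e\|_p+\frac{2\bar e(x_j)}\tau\Big).\tag{7}$$

*Step 2: summation by parts.* Put $s_{-1}=s_m=0$, $w_{-1}=1$ and $w_m=1+2S$. For $0\le j\le m$, let
$$v_j:=w_j-w_{j-1}=s_j+s_{j-1}.$$
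Since $w_j$ is $\mathcal F_j$-measurable, (5) gives
$$\mathbb E_tZ=\mathbb E_t\Big[U_0+\sum_{j=0}^mv_jU_j-w_mU_m\Big].\tag{8}$$
The last term satisfies $\mathbb E_t|w_mU_m|\le12\gamma^m\le12/T$.

*Step 3: the increments pay for the noise.* The hypothesis on $u$ gives
$$|y_j|\le\min\Big\{4,\sqrt\beta\,\|\Psi_j\|_{M_{t-1}^{-1}}\Big\}\le\alpha s_j .$$
Using (5) and then (7), we obtain
$$\frac{\mathbb E_tY}\alpha\le\mathbb E_t\sum_{j<m}s_j|y_j|\le\mathbb E_t\sum_{j=0}^mv_j|U_j|\le\mathbb E_t\sum_{j=0}^mv_j(U_j+2\varepsilon_j).\tag{9}$$

*Step 4: the bias.* We have $\sum_jv_j=2S\le2$. Lemma 1 gives
$$\mathbb E_t\max_{j<\sigma}\bar e(x_j)^2\le\tau\langle\bar e^2,\nu_E\rangle\le\tau\|e\|_p^2 .$$
By the Cauchy–Schwarz inequality and the bound $\|e\|_p^2\le LD_t$ of Lemma 2,
$$2\,\mathbb E_t\sum_jv_j\varepsilon_j\le\frac4T+16\|e\|_p\sqrt{\mathbb E_tS^2}\le\frac4T+\frac{D_t}2+128L\,\mathbb E_tS^2 .$$
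Combining this with (6), (8) and (9) proves the lemma. ∎

**Theorem 2.** Suppose Assumptions 1 and 2 hold and the true reward is $L$-cocoercive in every round, with $L$ known. Put
$$\bar D:=\beta/\alpha=260\,m^2\Gamma\,(4+2^{17}L\Gamma).$$
With probability at least $1-1/T$, Algorithm 1 satisfies
$$\sum_{t\le T}D_t\le\bar D,\qquad R_T\le\bar D+2\sqrt{LT\bar D}.$$
In particular, $\mathbb ER_T=\tilde O(\tau k\sqrt T)$ when $L\le1$.

**Proof.** *Step 1: a potential.* Define
$$P_t:=\|\theta_E-\theta_{t+1}\|_{M_t}^2,\qquad\ell_t:=\log\frac{\det M_t}{\det M_{t-1}},\qquad c_t:=\min\Big\{1,\sum_j\|\Psi_j\|_{M_{t-1}^{-1}}^2\Big\}.$$
Then $P_0\le1$. Since $M_T\preceq M_0+4mT\,I$, we have $\sum_t\ell_t\le\Gamma$.

For $A\succeq0$ we have $\det(I+A)\ge1+\operatorname{tr}A$, which gives $c_t\le2\ell_t$. Concavity of $\log\det$ gives $\sum_j\|\Psi_j\|_{M_t^{-1}}^2\le\ell_t$, and hence $\|G\|_{M_t^{-1}}^2\le9m\ell_t$. The projection does not increase the distance to $\theta_E$, so
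$$P_t\le P_{t-1}+Y-2\alpha Z+9\alpha^2m\,\ell_t.\tag{10}$$

*Step 2: an exponential moment.* Since $\beta\ge m$,
$$S^2\le m\sum_js_j^2\le16m\beta\,c_t/\alpha^2 .$$
Put
$$K:=2^{12}Lm\beta/\alpha,\qquad H:=111\alpha^2m+12K,\qquad\zeta_t:=Y-2\alpha Z-2Kc_t .$$
Whenever $P_{t-1}\le\beta$, Lemma 4 gives
$$\mathbb E_t\zeta_t\le-\alpha D_t-\mathbb E_t[Y+Kc_t]+34\alpha/T .$$
From $Y\le16m$, $Z^2\le9mY$ and $\alpha\ge4$, we get $\zeta_t\le H$ and
$$\zeta_t^2\le3Y^2+12\alpha^2Z^2+12K^2c_t^2\le H\,(Y+Kc_t).$$
Since $\exp(s)\le1+s+s^2$ for $s\le1$, it follows that
$$\mathbb E_t\exp\Big(\frac{\zeta_t+\alpha D_t-34\alpha/T}{H}\Big)\le1 .$$

*Step 3: the potential stays below $\beta$.* Let $t^*$ be the first round with $P_t>\beta$, or $T$ if there is none. The running product of these exponentials, stopped at $t^*$, is a nonnegative supermartingale. By Markov's inequality, with probability at least $1-1/T$,
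$$\sum_{t\le t^*}(\zeta_t+\alpha D_t)\le34\alpha+H\log T .$$
On this event, sum (10) and use $\log T\le\Gamma$:
$$P_{t^*}+\alpha\sum_{t\le t^*}D_t\le1+34\alpha+(H+4K+9\alpha^2m)\Gamma\le129\,\alpha^2m\Gamma+16K\Gamma<\beta .$$
The last inequality holds because $\alpha\ge2^{17}Lm\Gamma$ gives $16K\Gamma\le\beta/2$.

Since $D_t\ge0$, we conclude that $t^*=T$ and $\sum_tD_t\le\bar D$. Lemma 2 and the Cauchy–Schwarz inequality give the bound on $R_T$. The last assertion follows because $R_T\le2T$ always, and $\bar D=\tilde O(\tau^2k^2)$ when $L\le1$. ∎

**Corollary (One environment).** Suppose that $T$ independent lives of one equilibrium are given. Run the learner of Theorem 1 or Theorem 2, under that theorem's assumptions, and return $\pi_t$ for a uniformly random $t$. The result has expected exploitability $\mathbb ER_T/T$. In particular, the bound does not depend on $|\mathcal X|$ or $|\mathcal A|$, and $\mu_E$ is not an input.

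## 10. What Cannot Be Predicted?

We embed static games in our model. Let $F(a,\xi)$ be the payoff of action $a\in\mathcal A$ against $\xi\in\mathcal P(\mathcal A)$. Take
$$\mathcal X=\{\circ\}\cup\mathcal A,\qquad\tau=2,\qquad\lambda=\delta_\circ .$$
Under $q$, action $a$ at $\circ$ leads to state $a$, and all other states are absorbing. A policy with $\pi(\cdot\mid\circ)=\xi$ then has $\mu(a)=\xi(a)/2$.

State $a$ pays $F(a,\xi)$, and $\circ$ pays zero. This defines the reward on $\mathcal N$, which is all that matters. Exploitability is half that of the static game. Our experts play a fixed action outside $\circ$, so a life reveals exactly one draw from $\xi_E$.

When $\mathcal A=\{0,1\}$, we write $z=\xi(1)$ and take $F(0,\cdot)=0$.

### The statistical limit

**Theorem 3.** Let $T\ge k\ge2$, $0\le L\le1$, $\tau=2$ and $B=2\sqrt k$. For every learner there is an $L$-cocoercive instance of Assumptions 1 and 2 with
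$$\mathbb ER_T\ge c\,(k+L\sqrt{kT}),$$
where $c>0$ is an absolute constant.

**Proof.** Take $\Theta=\{2(\vartheta,1):\vartheta\in[0,1]^{k-1}\}$. Both families below satisfy Assumption 1. Unused rounds carry the zero reward.

First let $\vartheta$ be uniform on $\{0,1\}^{k-1}$. In round $i<k$, use $F(1,z)=\vartheta_i-\frac12$. The past is independent of $\vartheta_i$, so each such round costs $1/8$ in expectation.

Next let $n=\lfloor T/(k-1)\rfloor$ and $\eta=1/(8\sqrt n)$. Let $\vartheta_i=\frac12\pm\eta$ with independent fair signs. For each $i$, play $n$ rounds with
$$F(1,z)=L(\vartheta_i-z).$$
This game is $L$-cocoercive, and the expert plays its equilibrium $z=\vartheta_i$. The static exploitability of $z$ is at least $\frac38L|z-\vartheta_i|$.

The two possible laws of $n$ draws have relative entropy at most $18n\eta^2$. By Pinsker's inequality, their total variation distance is below $1/2$. Hence $\mathbb E|z-\vartheta_i|\ge\eta/2$ in each round, and the regret is at least a constant times $L(k-1)\sqrt n$.

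The larger of the two bounds proves the theorem. ∎

### The computational limit

We use the following standard assumption, in the form given by Daniely and Vardi [15].

**Assumption 3 (Local pseudorandom generators).** For every integer $s>1$ there are a constant $\ell$ and a predicate $P:\{0,1\}^\ell\to\{0,1\}$ with the following property. Let $\vartheta$ be uniform on $\{0,1\}^n$, and let $S_1,\dots,S_{n^s}$ be independent uniform $\ell$-tuples of distinct indices. No randomized polynomial-time algorithm distinguishes $(S_t,P(\vartheta_{S_t}))_t$ from the same tuples with independent fair labels, with advantage above $1/3$ for all large $n$.

**Theorem 4.** Under Assumption 3, there are no constants $C,c>0$ and no polynomial-time learner such that
$$\mathbb ER_T\le C\,(k|\mathcal X||\mathcal A|)^C\,T^{1-c}$$
on all $1$-monotone instances of Assumptions 1 and 2 with $\tau=2$ and $B=\sqrt k$. This remains true if every $r_\theta$ is monotone, the environments are i.i.d., and $(\pi_E,\mu_E)$ is revealed exactly after each round.

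**Proof.** Suppose such a learner exists. Choose $s$ with $sc>C+1$, and take $\ell$ and $P$ from Assumption 3. Let
$$T=n^s,\qquad k=n+1,\qquad\Theta=[0,1]^n\times\{1\},\qquad\kappa=\frac1{10\ell}.$$

*The game of a tuple $S$.* There are two *answers* $o_0,o_1$, and one *challenge* $c_v$ for each $v\in\{0,1\}^\ell$. For $\theta=(\vartheta,1)$, define
$$W(c_v,o_b):=\begin{cases}\kappa\,(2-4\|\vartheta_S-v\|_1),&P(v)\ne b,\\-\kappa,&P(v)=b.\end{cases}$$
Set $W(o_b,c_v):=-W(c_v,o_b)$, and set all other entries to zero. Let $F(\cdot,\xi)=W\xi$.

The entries of $W$ are linear in $\theta\in\Theta$. They are bounded by $2/5$, and their coefficient vectors have norm at most $1$. Since $W$ is skew-symmetric, every $r_\theta$ is $1$-monotone.

*The correct answer is an equilibrium.* Let $\vartheta\in\{0,1\}^n$ and $b=P(\vartheta_S)$. If $P(v)\ne b$, then $\|\vartheta_S-v\|_1\ge1$. Hence $W(c_v,o_b)\le-\kappa$ for all $v$, and $\delta_{o_b}$ is an equilibrium.

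*Every approximate equilibrium reveals the correct answer.* By skew-symmetry, the static exploitability of $\xi$ is $\varepsilon=\max_aF(a,\xi)$. Let $h$ be the mass that $\xi$ puts on challenges. Then
$$\varepsilon\ge F(o_b,\xi)\ge\kappa h .$$
If $\xi(o_{1-b})\ge\xi(o_b)$, we also have
$$\varepsilon\ge F(c_{\vartheta_S},\xi)=2\kappa\,\xi(o_{1-b})-\kappa\,\xi(o_b)\ge\kappa(1-h)/2 .$$
In that case $\varepsilon\ge\kappa/3$.

*The distinguisher.* Given labeled tuples $(S_t,b_t)$, present the game of $S_t$ to the learner. Guess the answer to which it gives more mass, and then report the expert $\delta_{o_{b_t}}$. If the learner exceeds its time bound, stop it and guess arbitrarily from then on.

If $b_t=P(\vartheta_{S_t})$ for all $t$, this is a valid instance. The expected number of wrong guesses is then at most
$$(6/\kappa)\,\mathbb ER_T=O(n^CT^{1-c})=o(T).$$
If the labels are independent fair bits, the number of wrong guesses is $\mathrm{Binomial}(T,\frac12)$. Comparing this number with $T/4$ distinguishes the two cases with advantage tending to one. This contradicts Assumption 3. ∎

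The games in this proof have constant size, so the hardness does not come from the forward problem.

> [15] A. Daniely and G. Vardi, "From local pseudorandom generators to hardness of learning," COLT, 2021. The construction goes back to O. Goldreich, "Candidate one-way functions based on expander graphs," 2000.

### The structural limit

**Theorem 5.** In each of the following two settings, there are a fixed environment satisfying Assumption 1 with $k=2$ and a constant $c>0$ such that every learner has $\mathbb ER_T\ge cT$ for some $\theta_E$ and some rule for selecting equilibria.

(a) Assumption 2 holds, and the reward is affine in $\mu$ but need not be monotone.

(b) The reward does not depend on $\mu$, but the known kernel $q$ does.

**Proof.** It suffices to find parameters $\theta^+$ and $\theta^-$ with no common equilibrium, and selection rules under which the observations have the same law. The sum of the two exploitabilities is then continuous and positive on $z\in[0,1]$, so it is bounded below. The learner's predictions have the same law in both cases, so one of the two regrets is linear. In both examples, the features are the two rewards and $\Theta$ is the segment from $\theta^+=(1,0)$ to $\theta^-=(0,1)$.

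(a) Take $F^+(1,z)=z-\frac14$ and $F^-(1,z)=\frac12-z$. The equilibrium sets are $\{0,\frac14,1\}$ and $\{\frac12\}$. Under $\theta^+$, select $z\in\{0,1\}$ by a fresh fair coin in each round. In both cases the learner sees independent fair bits.

(b) Replace state $1$ by three states $g^+,g^-,g^0$, absorbing under $q$. With $z=1-2\mu(0)$, let action $1$ lead from $\circ$ to $g^\pm$ with probability $\phi^\pm(z)$, and otherwise to $g^0$, where
$$\phi^+(z)=\tfrac14-(z-0.2)(z-0.52)(z-0.8),$$
$$\phi^-(z)=\tfrac14-(z-0.4)(z-0.6)(z-0.68).$$
Both functions lie in $(0,\frac12)$ on $[0,1]$. Let
$$r^\pm=\mathbf 1_{\{x=g^\pm\}}+\tfrac14\mathbf 1_{\{x=0\}}.$$
The static gain of action $1$ over action $0$ is $\phi^\pm(z)-\frac14$. It is positive at $z=0$ and negative at $z=1$. So the equilibrium sets are $\{0.2,0.52,0.8\}$ and $\{0.4,0.6,0.68\}$.

In each round, select $z$ uniformly from $\{0.2,0.8\}$ under $\theta^+$, and from $\{0.4,0.6\}$ under $\theta^-$. In both cases, direct calculation gives
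$$\mathbb Ez=\tfrac12,\qquad\mathbb E[z\phi^+(z)]=\mathbb E[z\phi^-(z)]=\tfrac18 .$$
These three numbers determine the law of a life. ∎

## 11. Conclusion

For linear rewards and known regenerative transitions that do not depend on the mean-field term, one agent per environment suffices to predict approximate equilibria of Lipschitz monotone games. Neither the reward nor the expert's mean-field term has to be identified.

Under cocoercivity, one forward solve per round achieves the optimal exponent of $T$. Under monotonicity alone, Assumption 3 rules out polynomial-time learners with polynomially sublinear regret.

One gap remains. For $\tau=2$ and $L=1$, the bound of Theorem 2 exceeds the optimal regret by a factor $\sqrt k$, up to logarithms. We do not know whether an efficient learner can remove this factor.

## 12. Illustration

Consider the malware model used in [1]. A device is healthy ($x=0$) or infected ($x=1$), and it either waits ($a=0$) or is repaired ($a=1$). Its cost is
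$$\theta_1x+\theta_2x\mu(1)+\theta_3a,$$
where the subscripts now denote coordinates of $\theta$.

Under $q$, a waiting healthy device is infected with probability $p_0$, a waiting infected device stays infected, and a repaired device becomes healthy. To meet Assumption 2, we replace each device by a healthy one with probability $1/11$ per step.

By the flow equation, the average cost of $\nu\in\mathcal N$ against $\mu$ is
$$\theta_3p_0+\big(\theta_1+\theta_2\mu(1)-\theta_3(p_0+0.1)\big)\,\nu^{\mathcal X}(1)+\theta_3(1-p_0)\,\nu(0,1).$$
So in an equilibrium where infected devices randomize,
$$\mu_E(1)=\frac{\theta_3(p_0+0.1)-\theta_1}{\theta_2}.$$

| $\theta$ | $\mu_E(1)$ at $p_0=0.9$ | $\mu_E(1)$ at $p_0=0.8$ |
|---|---|---|
| $(0.1,\,0.4,\,0.4)$ | $0.75$ | $0.65$ |
| $(0.25,\,0.2,\,0.4)$ | $0.75$ | $0.55$ |

The two populations behave identically at $p_0=0.9$. No amount of data from that environment determines the effect of lowering $p_0$.

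For $\theta_2>0$ the reward is $\theta_2$-cocoercive, and $D(\nu)\ge\theta_2(\nu^{\mathcal X}(1)-\mu_E(1))^2$. After rescaling the features, Theorem 2 applies to any sequence of infection probabilities. With probability at least $1-1/T$, the total squared error of the $T$ predicted infection levels is at most $\bar D/\theta_2$, which is polylogarithmic in $T$.
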